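# On the Stationarity Bound for Masked Updates: A Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Magma, an optimizer that masks parameter blocks at random and damps the survivors by an alignment score, rests on a nonconvex stationarity bound of Joo et al. (2026). We prove this bound in four displays, with no auxiliary lemma, keeping its constants and stepsize range. The proof comes from one observation: the score and the alignment lie on the same side of their thresholds. At the default temperature, this reduces to a sign comparison with plain SGD and gives a stronger bound. The printed theorem assumes smoothness only one block at a time and is false in that form, so we assume the joint smoothness inequality that its proof uses. We also cover the momentum-based score of the implemented algorithm, and show that it has an unavoidable noise floor.

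## 1. Introduction

The standard analysis of stochastic gradient descent (SGD) is short because the expected update is a multiple of the gradient (Ghadimi and Lan, 2013). Magma (Joo et al., 2026) loses this property, since it multiplies each block of the stochastic gradient by a score computed from the same sample. Theorem 6 of Joo et al., the main theorem of that paper, nevertheless bounds the average squared gradient norm. Its proof conditions on an alignment event and on its complement, estimates the two conditional expectations, and recombines them.

In this work, we show that the decomposition is unnecessary. If $s=\phi(x)$ is an increasing function of the alignment $x$, then $(s-\phi(\gamma))(x-\gamma)\ge 0$ for every threshold $\gamma$. Expanding this product compares the Magma step with an SGD step, sample by sample.

One qualification is needed. The printed theorem is false under its literal smoothness assumption (Proposition 6). We prove it under the inequality that the original proof actually uses. We also distinguish the score analyzed in that proof from the score used by the algorithm, and treat both.

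This paper makes three contributions. ***(i) Methodological:*** one pointwise inequality gives the bound, with the original constants, at every temperature and threshold. ***(ii) Theoretical:*** the same inequality removes the noise floor for the analyzed score and extends the bound to the implemented score. ***(iii) Corrective:*** counterexamples show why the hypotheses must be amended.

## 2. Alignment as a Monotone Weight

**Notation.** Let $l:\mathbb R^d\to\mathbb R$ be differentiable, with $l_*\triangleq\inf l>-\infty$. Vectors are split into $B$ blocks, and $\nabla_b l$ is the gradient in block $b$. The iterates $\theta_t$ start from a deterministic $\theta_0$ and are adapted to a filtration $(\mathcal F_t)$. Conditioning on $\mathcal F_t$ is written $\mathbb E_t$ or $\mathbb P_t$. For a temperature $\tau>0$, put $\phi(x)\triangleq\operatorname{sigmoid}(x/\tau)$ and $s_\pm\triangleq\phi(\pm1)$. The alignment of a stochastic gradient $g_t$ in block $b$ is
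$$x_t^{(b)}\triangleq\cos\big(g_t^{(b)},\nabla_b l(\theta_t)\big),$$
where a cosine involving a zero vector is $0$.

**Background: the iteration and its scores.** As in §5 of Joo et al., we study
$$\theta_{t+1}^{(b)}=\theta_t^{(b)}-\frac{\eta}{p}\,m_t^{(b)}s_t^{(b)}g_t^{(b)},\qquad s_t^{(b)}\in[s_-,s_+], \tag{1}$$
with $\eta>0$ and $p\in(0,1]$. Given $\mathcal F_t$, $g_t$ and the scores, each mask $m_t^{(b)}$ is $\mathrm{Bernoulli}(p)$. Two scores are relevant.

- The *gradient-aligned* score is $s_t^{(b)}=\phi(x_t^{(b)})$. This is the score implicit in the original proof, which takes $x_t^{(b)}\ge\gamma$ to imply $s_t^{(b)}\ge\phi(\gamma)$.
- The *momentum-aligned* score of their Algorithm 1 is $s_t^{(b)}=0.9\,s_{t-1}^{(b)}+0.1\,\phi(\cos(\mu_t^{(b)},g_t^{(b)}))$. Here $\mu_t=\beta\mu_{t-1}+(1-\beta)g_t$ with $\beta\in(0,1)$. We initialize with $\mu_{-1}=0$ and $s_{-1}^{(b)}\in[s_-,s_+]$.

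We make two assumptions.

**Assumption 1.** There are constants $L^{(b)}\ge0$ such that, for all $\theta,u\in\mathbb R^d$,
$$l(\theta+u)\le l(\theta)+u^\top\nabla l(\theta)+\tfrac12\sum_b L^{(b)}\|u^{(b)}\|^2 .$$

This is the first display of Appendix A.2 of Joo et al. We compare it with their stated assumption in §4.

**Assumption 2.** For all $t$ and $b$, we have $\mathbb E_t[g_t^{(b)}]=\nabla_b l(\theta_t)$ and $\mathbb E_t\|g_t^{(b)}\|^2\le\|\nabla_b l(\theta_t)\|^2+\sigma_b^2$.

This is their Assumption 3, together with the unbiasedness invoked in their Appendix A.3.

**Thresholds and constants.** Call $\gamma^{(b)}\in[0,1]$ *compatible* if, almost surely for all $t$,
$$\big(s_t^{(b)}-\phi(\gamma^{(b)})\big)\big(x_t^{(b)}-\gamma^{(b)}\big)\ge0. \tag{2}$$
For the gradient-aligned score, every threshold is compatible because $\phi$ is increasing. For an arbitrary score, $\gamma^{(b)}=1$ is compatible because both factors are nonpositive.

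Let $e_t^{(b)}\geq 0$ be any $\mathcal F_t$-measurable lower bound on $\mathbb P_t(s_t^{(b)}\ge\phi(\gamma^{(b)}))$. Define
$$c_t^{(b)}\triangleq\frac{\gamma^{(b)}}2\big(\phi(\gamma^{(b)})-s_-\big)\sqrt{1-e_t^{(b)}},\qquad
\alpha_t^{(b)}\triangleq\phi(\gamma^{(b)})-2c_t^{(b)},\qquad
\tilde L_t^{(b)}\triangleq\frac{L^{(b)}}p\,\frac{\mathbb E_t\|s_t^{(b)}g_t^{(b)}\|^2}{\mathbb E_t\|g_t^{(b)}\|^2},$$
with $0/0=0$. Then $\alpha_t^{(b)}\in[s_-,s_+]$ and $c_t^{(b)}\in[0,s_+/2]$. For the gradient-aligned score we may take $e_t^{(b)}=\mathbb P_t(x_t^{(b)}\ge\gamma^{(b)})$, which gives exactly the constants of Joo et al.

Put $G_T\triangleq\sum_{t<T}\mathbb E\|\nabla l(\theta_t)\|^2$. We assume $G_T>0$, since otherwise there is nothing to bound. With sums over $0\le t<T$ and $1\le b\le B$, their aggregate constants are
$$\bar\alpha_T^{\rm eff}\triangleq\frac1{G_T}\sum_{t,b}\mathbb E\big[(\alpha_t^{(b)})^2\|\nabla_b l(\theta_t)\|^2\big],\qquad
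\sigma_{\bar C}^2\triangleq\frac1T\sum_{t,b}\mathbb E[c_t^{(b)}]\sigma_b^2,\qquad
\bar\sigma_{\tilde L}^2\triangleq\frac1T\sum_{t,b}\mathbb E[\tilde L_t^{(b)}]\sigma_b^2 .$$

**Main result.** The next statement is their Theorem 6 with its hypotheses made explicit. Appendix A contains its proof and those of the later claims.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the thresholds be compatible. If $\eta\tilde L_t^{(b)}\le\bar\alpha_T^{\rm eff}$ almost surely for all $t<T$ and all $b$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla l(\theta_t)\|^2\le
\frac{2(l(\theta_0)-l_*)}{\eta\,\bar\alpha_T^{\rm eff}\,T}
+\frac{2\sigma_{\bar C}^2}{\bar\alpha_T^{\rm eff}}
+\frac{\eta\,\bar\sigma_{\tilde L}^2}{\bar\alpha_T^{\rm eff}}. \tag{3}$$
*The statement remains true if $(\alpha_t^{(b)})^2$ is replaced by $\alpha_t^{(b)}$ in the definition of $\bar\alpha_T^{\rm eff}$.*

Since $0<\alpha_t^{(b)}<1$, the second form allows larger stepsizes and has a smaller right-hand side.

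**Why the proof is simpler.** The original argument passes through two lemmas and seventeen displays. The obstacle is that $g^\top\nabla_b l$ has no fixed sign, so a lower bound on $s$ does not give a lower bound on $s\,g^\top\nabla_b l$. Indeed, the first inequality of their Appendix A.3 replaces $s$ by $s_-$ on $\{x<\gamma\}$, which goes the wrong way when $x<0$.

Inequality (2) handles both signs at once, so there is no conditioning on the alignment event and no recombination. From the original we retain one Cauchy–Schwarz estimate and the usual descent-and-telescoping step. At the default temperature even that estimate can be dropped, as we now show.

## 3. Gradient-Aligned and Momentum-Aligned Scores

The gradient-aligned score exceeds $1/2$ precisely when the alignment is positive. Hence $s\,g^\top\nabla_b l\ge\frac12\,g^\top\nabla_b l$ on every sample, which is (2) at $\gamma=0$. The textbook analysis of SGD then gives the following.

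**Corollary 4.** *Let Assumptions 1 and 2 hold with the gradient-aligned score. If $\eta\tilde L_t^{(b)}\le1/2$ almost surely for all $t<T$ and all $b$, then*
$$\frac{G_T}T\le\frac{4(l(\theta_0)-l_*)}{\eta T}+2\eta\,\bar\sigma_{\tilde L}^2 .$$
*If $\tau\ge1/\log(1+\sqrt2)\approx1.135$, this implies (3) with the original constants, for every threshold and throughout the original stepsize range.*

The condition includes the default value $\tau=2$ of Joo et al. In that case their bound needs no threshold, alignment probability or noise-coupling estimate, and its middle term can be deleted.

The opposite endpoint $\gamma=1$ covers the implemented score.

**Corollary 5.** *Let Assumptions 1 and 2 hold with any scores in $[s_-,s_+]$, for example the momentum-aligned ones. If $\eta\tilde L_t^{(b)}\le s_-$ almost surely for all $t<T$ and all $b$, then*
$$\frac{G_T}T\le\frac{2(l(\theta_0)-l_*)}{\eta s_-T}+\frac{s_+-s_-}{s_-}\sum_b\sigma_b^2+\frac{\eta\,\bar\sigma_{\tilde L}^2}{s_-}.$$

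## 4. Discussion

We now explain the two places where Theorem 3 is worded differently from the printed theorem. Nothing in this section is used in its proof.

**On smoothness.** Assumption 2 of Joo et al. is the inequality of our Assumption 1 restricted to vectors $u$ supported on one block. We call this *one-block smoothness*. They pass to the joint inequality by moving the blocks in succession, but moving one block changes the gradients of the others. The two conditions agree when $l$ is a sum of functions of single blocks. In general they do not, and the theorem itself fails.

**Proposition 6.** *Fix $\tau>0$.*

*(a) For each $p\in(0,1]$ there is a convex quadratic, one-block smooth with all $L^{(b)}=1$, and a starting point with the following property. For exact gradients, any scores in $[s_-,s_+]$ and any $\alpha_t^{(b)}\in[s_-,s_+]$, the stepsize $\eta=ps_-^2$ is admissible. Yet as $T\to\infty$, the left side of (3) tends to infinity and the right side tends to zero.*

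*(b) For convex $l$, one-block smoothness implies Assumption 1 with constants $BL^{(b)}$.*

*(c) Let $B=2$ and $p=1$. For every $\eta>0$ there is a smooth bounded $l$, one-block smooth with $L^{(1)}=L^{(2)}=1$, on which the noiseless gradient-aligned iteration alternates between two nonstationary points.*

Thus Theorem 3 applies to convex one-block smooth objectives at the cost of a factor $B$ in the smoothness constants. By (c), no factor depending only on $B$, $p$ and $\tau$ repairs the general statement.

**On the choice of threshold.** For the momentum-aligned score, Corollary 5 leaves a floor that does not shrink with $\eta$. Such a floor is necessary.

**Proposition 7.** *Fix $\tau>0$, $p\in(0,1]$ and $\beta\in(0,1)$. There are a convex one-dimensional problem satisfying Assumptions 1 and 2, and a constant $\kappa>0$, such that the momentum-aligned iteration has*
$$\liminf_{t\to\infty}\mathbb E[l'(\theta_t)^2]\ge\kappa\qquad\text{for every }\eta>0 .$$
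*For this problem, (3) fails when $\gamma$ and $\eta$ are small and $T$ is large, whatever values $e_t\in[0,1]$ are used.*

Compatibility therefore cannot be omitted from Theorem 3. We do not determine which thresholds between these small values and $1$ remain valid for the momentum-aligned score.

## 5. Literature Review

**Stationarity of stochastic and biased methods.** The closest work is Joo et al. (2026). The bound (3), its constants and the Cauchy–Schwarz estimate in (5) are theirs. We know of no other proof of that bound. The descent-and-telescoping scheme is standard (Ghadimi and Lan, 2013), and Ajalloeian and Stich (2020) develop it for biased gradients, where an additive bias leaves an error floor. The product in (2) is the classical device behind Chebyshev's inequality for similarly ordered sequences (Hardy et al., 1934). Our contribution is its use in this analysis.

**Simultaneous block updates.** It is well known in parallel coordinate descent that individually safe block updates can overshoot when applied together (Richtárik and Takáč, 2016; Fercoq and Richtárik, 2013, §1.2). Proposition 6(a) transfers this phenomenon to Magma, and part (b) is the standard convexity argument from that literature. Part (c) uses the classical fact that pure second derivatives do not control mixed ones in the supremum norm (de Leeuw and Mirkil, 1964).

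**Alignment rules and nonconvergence.** Chang and Yuan (2025) analyze the alignment rule MGUP and give a counterexample for Cautious Adam. AlSuwaidi et al. (2026) prove a stationarity bound with a noise floor for alignment-gated momentum. Proposition 7 borrows the idea of rare large gradients from Reddi et al. (2018). A similar objective with skewed two-point noise is used, for a different method, by Zhang et al. (2026, Theorem M.2).

## 6. Conclusion

Under joint smoothness, the stationarity bound for Magma follows from one monotonicity inequality and the ordinary analysis of SGD. Varying the threshold recovers the original constants, removes the noise floor for the gradient-aligned score, and covers the momentum-aligned score. For the latter, a positive floor is a property of the iteration itself.

## Appendix A. Proofs of Claims

Under Assumptions 1 and 2, all expectations below are finite. For $\Lambda>\max_bL^{(b)}$, Assumption 1 at $u=-\nabla l(\theta)/\Lambda$ gives $\|\nabla l(\theta)\|^2\le2\Lambda(l(\theta)-l_*)$. So if $\mathbb E\,l(\theta_t)$ is finite, then $\mathbb E\|\nabla l(\theta_t)\|^2$, $\mathbb E\|g_t\|^2$ and $\mathbb E\,l(\theta_{t+1})$ are finite in turn.

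### A.1. Proof of Theorem 3

Suppress the indices $t,b$, and write $v=\nabla_b l(\theta_t)$, $r=\phi(\gamma)$ and $\bar\alpha=\bar\alpha_T^{\rm eff}$. Multiplying (2) by $\|g\|\|v\|$ and using $s\ge s_-$ gives
$$(r-s)\,g^\top v\;\le\;\gamma(r-s)\|g\|\|v\|\;\le\;\gamma(r-s_-)\,\mathbf 1_{\{s<r\}}\|g\|\|v\|. \tag{4}$$
Apply $\mathbb E_t$. Since $\mathbb P_t(s<r)\le1-e$, Assumption 2 and Cauchy–Schwarz give
$$r\|v\|^2-\mathbb E_t[s\,g^\top v]\;\le\;2c\,\|v\|\sqrt{\|v\|^2+\sigma_b^2}\;\le\;c\,(2\|v\|^2+\sigma_b^2). \tag{5}$$
That is, $\mathbb E_t[s\,g^\top v]\ge\alpha\|v\|^2-c\sigma_b^2$.

Now insert (1) into Assumption 1. The factor $m/p$ has conditional mean $1$ and second moment $1/p$. Using (5), Assumption 2 and $\eta\tilde L\le\bar\alpha$, we obtain
$$\frac{l(\theta_t)-\mathbb E_t\,l(\theta_{t+1})}{\eta}
\;\ge\;\sum_b\Big(\mathbb E_t[s\,g^\top v]-\frac{\eta\tilde L}2\,\mathbb E_t\|g\|^2\Big)
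\;\ge\;\sum_b\Big(\big(\alpha-\tfrac{\bar\alpha}2\big)\|v\|^2-\big(c+\tfrac{\eta\tilde L}2\big)\sigma_b^2\Big). \tag{6}$$
Take expectations and sum over $t<T$. Since $\alpha\ge\alpha^2$, either definition of $\bar\alpha$ gives $\sum_{t,b}\mathbb E[\alpha\|v\|^2]\ge\bar\alpha G_T$. Therefore
$$\frac{l(\theta_0)-l_*}{\eta}\;\ge\;\frac{\bar\alpha}2\,G_T-T\sigma_{\bar C}^2-\frac{\eta T}2\,\bar\sigma_{\tilde L}^2, \tag{7}$$
which is (3). ∎

### A.2. Proof of Corollary 4

The bound is the second form of Theorem 3 at $\gamma^{(b)}=0$. We also give the direct argument. Since $(s-\frac12)\,g^\top v\ge0$, we have $\mathbb E_t[s\,g^\top v]\ge\frac12\|v\|^2$. Assumptions 1 and 2 then give
$$\mathbb E_t\,l(\theta_{t+1})-l(\theta_t)\le\sum_b\Big(-\frac\eta2\|v\|^2+\frac{\eta^2\tilde L}2\big(\|v\|^2+\sigma_b^2\big)\Big)\le-\frac\eta4\|\nabla l(\theta_t)\|^2+\frac{\eta^2}2\sum_b\tilde L\sigma_b^2 .$$
Taking expectations and summing over $t<T$ proves the bound.

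If $\tau\ge1/\log(1+\sqrt2)$, then $\bar\alpha_T^{\rm eff}\le s_+^2\le1/2$ for every choice of thresholds. The original stepsize condition therefore implies $\eta\tilde L\le1/2$. The coefficients in (3) satisfy $2/\bar\alpha_T^{\rm eff}\ge4$ and $1/\bar\alpha_T^{\rm eff}\ge2$, so (3) follows. ∎

### A.3. Proof of Corollary 5

Use the second form of Theorem 3 with $\gamma^{(b)}=1$ and $e_t^{(b)}=0$. Then $\alpha_t^{(b)}=s_-$ and $c_t^{(b)}=(s_+-s_-)/2$. ∎

### A.4. Proof of Proposition 6

**(a)** Let $\eta=ps_-^2$, and take $B\ge3/(\eta s_-)$ scalar blocks. The function $l(\theta)=\frac12(\sum_b\theta^{(b)})^2$ is one-block smooth with $L^{(b)}=1$. The stepsize is admissible because $\tilde L_t^{(b)}\le1/p$ and $\bar\alpha_T^{\rm eff}\ge s_-^2$. With $\sigma_b=0$, the right side of (3) is $O(1/T)$.

Put $z_t=\sum_b\theta_t^{(b)}$ and start from $z_0=1$. Then
$$\mathbb E_t[z_{t+1}]=\Big(1-\eta\sum_b\mathbb E_t[s_t^{(b)}]\Big)z_t ,$$
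and the factor in parentheses is at most $-2$. Jensen's inequality gives $\mathbb E_t[z_{t+1}^2]\ge4z_t^2$. Hence $\mathbb E\|\nabla l(\theta_t)\|^2=B\,\mathbb E[z_t^2]\ge B\,4^t$.

**(b)** Let $u_{[b]}$ agree with $u$ on block $b$ and vanish elsewhere. Convexity gives $l(\theta+u)\le\frac1B\sum_b l(\theta+Bu_{[b]})$. Apply one-block smoothness to each term.

**(c)** Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\delta\le1$, put $\psi(w)=\chi(\delta\log w)$, with $\psi(0)=1$. Define
$$l(y,z)=K\,yz\,\psi(y^2+z^2),\qquad K=\frac{2}{\eta s_+}.$$
This function is smooth and compactly supported. With $w=y^2+z^2$,
$$|\partial_y^2l|=K\,|6yz\,\psi'(w)+4y^3z\,\psi''(w)|\le K\big(3w|\psi'(w)|+2w^2|\psi''(w)|\big)\le K\delta\big(5\|\chi'\|_\infty+2\|\chi''\|_\infty\big).$$
The same bound holds for $\partial_z^2l$. Choose $\delta$ so that it is at most $1$.

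Near $\pm(1,1)$ we have $l=Kyz$, so $\nabla l(\theta)=K\theta\neq0$ at these two points. The score there is $s_+$, and (1) sends $\theta$ to $(1-\eta s_+K)\theta=-\theta$. ∎

### A.5. Proof of Proposition 7

Set
$$N=1+\frac2{\beta(1-\beta)},\qquad q=\frac1{N+1},\qquad\varepsilon=\frac{(s_+-s_-)\,q(1-q)}{40}.$$
Let $l(\theta)=\varepsilon\sqrt{1+\theta^2}$, $\theta_0=0$ and $g_t=l'(\theta_t)+\xi_t$. Independently of the past, $\xi_t$ equals $-N$ with probability $q$ (a *spike*) and equals $1$ otherwise. Then $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=N$, so the assumptions hold with $L=1$ and $\sigma^2=N$.

Since $|l'|\le\varepsilon<1/2$, we have $g_t<-(N-1)$ at a spike and $1/2<g_t<3/2$ otherwise. In the sum $\mu_t=(1-\beta)\sum_{j\le t}\beta^{t-j}g_j$, the positive terms total less than $2$. A spike at time $t$ or $t-1$ contributes less than $-2$, and so forces $\mu_t<0$.

Write $\tilde s_t=\phi(\cos(\mu_t,g_t))$. For $t\ge1$, let $A_t$ be the event that there is a spike at $t-1$ and none at $t$, so that $\mathbb P(A_t)=q(1-q)$. By the preceding paragraph, $\tilde s_t=s_+$ whenever $g_t<0$, and $\tilde s_t=s_-$ on $A_t$. Consequently
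$$\tilde s_tg_t\le s_+g_t-\tfrac12(s_+-s_-)\mathbf 1_{A_t}.$$
Since $\xi_t$ is independent of $s_{t-1}$, it follows that
$$\mathbb E[s_tg_t]\le\mathbb E\big[(0.9\,s_{t-1}+0.1\,s_+)\,l'(\theta_t)\big]-2\varepsilon\le-\varepsilon .$$

Thus $\mathbb E[\theta_{t+1}-\theta_t]\ge\eta\varepsilon$ for $t\ge1$. Every step has length at most $\eta/(pq)$, so
$$\mathbb E[\theta_1]+(t-1)\eta\varepsilon\le\mathbb E[\theta_t]\le1+\frac{t\eta}{pq}\,\mathbb P(\theta_t\ge1).$$
Dividing by $t$ gives $\liminf_t\mathbb P(\theta_t\ge1)\ge pq\varepsilon$. For $\theta\ge1$ we have $l'(\theta)^2\ge\varepsilon^2/2$, which proves the first claim with $\kappa=pq\varepsilon^3/2$.

Finally, for any $\gamma\in[0,1]$ and $e_t\in[0,1]$, we have $c_t\le\gamma/2$, $\bar\alpha_T^{\rm eff}\ge s_-^2$ and $\tilde L_t\le1/p$. Every $\eta\le ps_-^2$ is therefore admissible. As $T\to\infty$, the right side of (3) has upper limit at most $N(\gamma+\eta/p)/s_-^2$. This is less than $\kappa$ for small $\gamma$ and $\eta$, while the left side has lower limit at least $\kappa$. ∎
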